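\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathcal Q}
\newcommand{\bj}{\mathbf j}
\newcommand{\eps}{\varepsilon}
\newcommand{\wick}[1]{{:}\,#1\,{:}}

\begin{document}

\begin{center}
{\Large\textbf{Limit laws for the variations of an arbitrary\\ stationary Gaussian sequence}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract:} We describe the limits of partial sums of nonlinear functions of a stationary Gaussian sequence whose covariance is arbitrary. For a polynomial, every limit that is continuous in probability is the time integral of a Wick polynomial in countably many stationary Gaussian noises, which we construct from the spectral measure. For a function of even Hermite rank $q$ of an ergodic sequence, the degree of the limit is $1$, $q/2$ or $q$. For odd $q$, every degree up to $q$ occurs. We exhibit a sum of Ornstein--Uhlenbeck processes for which the quadratic variation is asymptotically normal, while functions of Hermite rank $2m$ are attracted to the Hermite process of order $m$.

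\section{Introduction}

Moment estimators for a Gaussian time series are averages $n^{-1}\sum_{k<n}f(X_k)$, and inference rests on the law of their fluctuations. Two answers are classical: a normal law when a suitable power of the covariance is summable, and a Hermite law when the covariance decays like a small power of the lag. A covariance function need not be of either type. This article asks what the fluctuations can be in general.

\subsection{Context and main ideas}

Es-Sebaiy and Viens \cite{EV} proposed to treat even polynomial variations of all stationary Gaussian sequences within one theory, in which the quadratic variation governs the others. Their non-normal results \cite[Remark 7]{EV} concern log-modulated power covariances. The work closest to our question falls into three groups.

\begin{itemize}
\item \emph{Normal limits.} If $f$ has Hermite rank $q$ and the covariance $r$ is in $\ell^q$, the partial sums are asymptotically normal \cite{BM}; see also \cite{GS}. For isotropic fields, Maini and Nourdin \cite{MN} showed that normality can survive long memory. For quadratic variations with monotone covariance, Neufcourt and Viens \cite{NV} showed that the third moment decides normality.

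\item \emph{Non-normal limits.} If $r$ is regularly varying with index $-\alpha$, $0<\alpha<1/q$, the limit is the Hermite process of order $q$ \cite{DM,Ta}, that is, the integral of the $q$th Wick power of a fractional noise \cite{Do}. Oscillating covariances with finitely many spectral singularities are treated in \cite{Ro,Ar}.

\item \emph{Limits in Wiener chaos.} Herry, Malicet and Poly \cite{HMP} proved that Gaussian polynomials of bounded degree are closed under convergence in law. Assaad \cite{As} describes the closure of the $q$th chaos by polynomials in Gaussian variables carrying integer weights; every degree from $1$ to $q$ occurs there. These results concern general kernels, and do not say which limits come from partial sums of a stationary sequence.
\end{itemize}

Our approach takes place in the frequency domain.

\begin{itemize}
\item The $q$th chaos of a partial sum is carried by $q$-tuples of frequencies whose sum is $O(1/n)$. By concentration-compactness, in the spirit of \cite{Li}, we find the countably many frequencies near which sub-sums of such a tuple can accumulate.

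\item The key step is that, for most tuples, the subsets whose sums lie near these frequencies form an \emph{algebra} of sets. The tuple therefore splits into indecomposable blocks in a unique way.

\item A block of size $s$ produces a Gaussian noise, although it lives in the $s$th chaos. These noises play the role of the weighted variables of \cite{HMP,As}. The limit multiplies them at equal times only.
\end{itemize}

\subsection{Summary of results}

Let $S_n=\sum_{k<n}f(X_k)$, with $f$ centered.

\begin{itemize}
\item Let $f$ be a polynomial. If $S_{[nt]}/b_n$ converges along a subsequence to a process that is continuous in probability, then this process has the form
\[
\sum_{m}\ \sum_{j_1,\dots,j_m}a_{j_1,\dots,j_m}\int_0^t\wick{\xi_{j_1}\cdots\xi_{j_m}}(u)\,du ,
\]
where the $\xi_j$ are stationary Gaussian noises (Theorem \ref{main}). The same description applies to all limits of the standardized sums of any square-integrable $f$ of even Hermite rank.

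\item When the only resonant frequency is $0$, a moment--cumulant formula gives the limit (Theorem \ref{bell}). Informally, if the values of $k^\alpha r(k)$ are spread like a random variable with cumulants $\kappa_s$, then the $s$th noise has covariance $\kappa_s|u|^{-s\alpha}$.

\item For even Hermite rank $q$ and ergodic $X$, the degree of the limit is $1$, $q/2$ or $q$, and two explicit quantities tell which (Theorem \ref{three}).

\item For odd $q$, integrals of products of any $m\le q$ independent complex Gaussian processes occur as limits (Theorem \ref{odd}). For quadratic variations we find the exact set of limit laws (Theorem \ref{quad}).

\item The degree $q/2$ occurs, with convergence of the whole sequence, in an explicit model (Theorem \ref{OU}). To our knowledge this regime is new. It shows that the quadratic variation does not govern all even variations, and that the third moment theorem holds for an even Hermite variation of order $q$ if and only if $q=2$ or $4$ divides $q$ (Corollary \ref{third}).
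\end{itemize}

For $q\ge3$ we do not determine exactly which noises and coefficients can appear together, and we give no speeds of convergence.

Section \ref{wiener} collects the tools. Section \ref{general} constructs the limit, Section \ref{even} treats even ranks, and Section \ref{converse} contains the converse results. The Ornstein--Uhlenbeck model is in Section \ref{appl}. The proofs of the main theorem and of the technical lemmas are in the Appendix (Section \ref{app}).

\section{Tools from analysis on Wiener space}\label{wiener}

We identify $\T=\R/2\pi\mathbb Z$ with $(-\pi,\pi]$. Let $X$ be a centered stationary Gaussian sequence with covariance $r(k)=\int_\T e^{ikx}\mu(dx)$, where $\mu$ is a symmetric probability measure, and put $\mu_s=\mu^{*s}$. We write $X_k=I_1(e^{ik\cdot})$, using an isonormal process over $\{h\in L^2(\mu):h=h^*\}$, where $h^*(x)=\overline{h(-x)}$. The multiple integral $I_s$ extends by complex linearity to $L^2(\mu^{\otimes s})$. It satisfies $\overline{I_s(h)}=I_s(h^*)$ and $E|I_s(h)|^2\le s!\|h\|^2$, with equality for symmetric $h$. The monic Hermite polynomials satisfy $H_q(X_k)=I_q(e^{ik(x_1+\dots+x_q)})$.

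Besides the product formula \cite{NP}, we use three standard facts.

\begin{itemize}
\item By hypercontractivity, convergence in law in a fixed finite sum of chaoses implies convergence of all moments.

\item If $Y$ lies in a finite sum of chaoses and its highest nonzero component has order $m\ge1$, then $-\log P(|Y|>x)\asymp x^{2/m}$ as $x\to\infty$ \cite[Theorem 6.12]{Ja}. Thus $m$ depends only on the law of $Y$. We call it the \emph{degree}.

\item A vector of real multiple integrals is asymptotically Gaussian if its covariance converges and each symmetric kernel $h_n$, of order $s$, satisfies $\|h_n\otimes_th_n\|\to0$ for $0<t<s$. This is the fourth moment theorem \cite{NuP,PT}.
\end{itemize}

For a symmetric kernel $h$ of order $s$, let $[h]$ be the largest of its operator norms from $L^2(\mu^{\otimes t})$ to $L^2(\mu^{\otimes(s-t)})$, $0<t<s$, with $[h]=0$ if $s=1$. Colons denote Wick products. The next lemma is known (see \cite[Section 3.2]{As}); the Appendix recalls its short proof.

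\begin{lemma}\label{wick}
Consider finitely many bounded sequences of symmetric kernels $h_{l,n}$, of fixed orders, with $[h_{l,n}]\to0$. Assume that the covariances of the integrals $I(h_{l,n})$ and of their conjugates converge. Then these integrals converge jointly in law to a complex Gaussian vector $(G_l)$. Jointly with them, $I(h_{l_1,n}\otimes\dots\otimes h_{l_m,n})$ converges to $\wick{G_{l_1}\cdots G_{l_m}}$ for all $l_1,\dots,l_m$.
\end{lemma}

Let $J$ be a countable set with an involution $j\mapsto\bar j$, and let $\nu_j$, $j\in J$, be Radon measures on $\R$ such that $\nu_{\bar j}$ is the reflection of $\nu_j$. Let $W_j(\phi)$, $\phi\in L^2(\nu_j)$, be the centered complex Gaussian family with
\begin{equation}\label{W}
\overline{W_j(\phi)}=W_{\bar j}(\phi^*),\qquad
E\big[W_j(\phi)\overline{W_{j'}(\psi)}\big]=\mathbf 1_{j=j'}\int\phi\bar\psi\,d\nu_j .
\end{equation}
We call the formal expression $\xi_j(u)=W_j(e^{iu\cdot})$ the \emph{noise} with spectral measure $\nu_j$. It is real if $j=\bar j$, and different pairs $\{j,\bar j\}$ give independent noises.

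For $\bj=(j_1,\dots,j_m)$, put $\nu_\bj=\nu_{j_1}\otimes\dots\otimes\nu_{j_m}$. The map $\bigotimes_l\phi_l\mapsto\wick{\prod_lW_{j_l}(\phi_l)}$ extends continuously to $L^2(\nu_\bj)$. With $\Phi_t(x)=\int_0^te^{iux}du$, we denote its value at $\Phi_t(x_1+\dots+x_m)$ by $\int_0^t\wick{\xi_{j_1}\cdots\xi_{j_m}}du$. For real coefficients invariant under permutations of $\bj$,
\begin{equation}\label{iso}
E\Big|\sum_\bj a_\bj\int_0^t\wick{\xi_{j_1}\cdots\xi_{j_m}}du\Big|^2
=\sum_\bj m!\,a_\bj^2\int|\Phi_t(x_1+\dots+x_m)|^2d\nu_\bj .
\end{equation}
For $0<D<1$, let $\gamma_D$ be the multiple of $|x|^{D-1}dx$ whose Fourier transform is $|u|^{-D}$. If $\xi$ is a real noise with spectral measure $\gamma_D$ and $mD<1$, then $\int_0^t\wick{\xi^m}du$ is a Hermite process of order $m$ and index $1-mD/2$.

\section{Variations of general stationary Gaussian sequences}\label{general}

\subsection{Notation and assumptions}

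Let $f=\sum_{q\ge1}c_qH_q\ne0$, with $\sum q!c_q^2<\infty$, and let $\Q=\{q:c_q\ne0\}$. The Hermite rank of $f$ is $\min\Q$. With $D_n(x)=\sum_{k=0}^{n-1}e^{ikx}$, put
\[
S_n=\sum_{k=0}^{n-1}f(X_k),\qquad
v_q(n)=\sum_{k,l=0}^{n-1}r(k-l)^q=\int|D_n|^2d\mu_q,\qquad
V_n=ES_n^2=\sum_qq!c_q^2v_q(n).
\]
We seek the limits of $S_{[nt]}/b_n$, $t\in[0,1]$, where $b_n>0$ and $n\to\infty$ along a sequence of integers. The symbol $\Rightarrow$ denotes convergence of finite-dimensional distributions. We use two conditions:
\begin{gather}
\sup_{q\in\Q}v_q(k)\le CV_k\quad\text{for all }k,\tag{T}\\
\lim_{\eps\to0}\limsup_n\ b_n^{-2}\max_{k\le\eps n}V_k=0.\tag{C}
\end{gather}
Since $\sqrt{V_k}$ is subadditive, (C) implies $\max_{k\le n}V_k=O(b_n^2)$.

\begin{lemma}\label{cond}
(1) Condition (T) holds if $f$ is a polynomial, if $f$ is not odd, if $r\ge0$, or if $r\in\ell^p$ for some $p<\infty$.

(2) Condition (C) holds with $b_n^2=V_n$ if the Hermite rank is even or if $r\ge0$.

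(3) If $f$ is a polynomial and $S_{[nt]}/b_n\Rightarrow Y_t$, with $Y$ continuous in probability, then (C) holds.
\end{lemma}

\begin{proof}
(1) Each fixed $q\in\Q$ satisfies $v_q\le C_qV$. If $p\in\Q$, and $p$ is even or $r\ge0$, then $v_q\le v_p$ for $q\ge p$. If $r\in\ell^p$, then $\sup_{k\ne0}|r(k)|<1$, so $k/2\le v_q(k)\le3k/2$ for all large $q$.

(2) If $p$ is the rank, then $V_k\asymp v_p(k)$, and $v_p(k)/k$ is nondecreasing.

(3) By hypercontractivity, $\|S_{[nt]}\|_2/b_n\to\|Y_t\|_2$ and $\|Y_t\|_4\le C\|Y_t\|_2$. By the Paley--Zygmund inequality, $\|Y_t\|_2\to0$ as $t\to0$. Given $\delta>0$, choose $\eps$ with $\|Y_t\|_2<\delta$ on $[0,4\eps]$. By bounded convergence, the proportion of $l\le4\eps n$ with $\|S_l\|_2>\delta b_n$ tends to $0$. So for large $n$ and every $k\le\eps n$, there is an $l$ with $\|S_k\|_2\le\|S_l\|_2+\|S_{l+k}\|_2\le2\delta b_n$.
\end{proof}

\subsection{Asymptotic distribution}

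\begin{theorem}\label{main}
Let $X$ be any stationary Gaussian sequence as above, and assume (T) and (C). There exist a countable abelian group $\Lambda$, a set $J$ of pairs $j=(s,\lambda)\in\{1,2,\dots\}\times\Lambda$ with involution $\bar j=(s,-\lambda)$, noises $(\xi_j)_{j\in J}$, and coefficients $a_\bj\ge0$ such that, along a subsequence,
\begin{equation}\label{limit}
\frac{S_{[nt]}}{b_n}\ \Rightarrow\ Y_t=\sum_{q\in\Q}c_q\sum_{m=1}^q\
\sum_{\substack{\bj\in J^m:\ s_1+\dots+s_m=q\\ \lambda_1+\dots+\lambda_m=0}}
a_\bj\int_0^t\wick{\xi_{j_1}\cdots\xi_{j_m}}du .
\end{equation}
The series converges in $L^2$, and $EY_t^2=\lim V_{[nt]}/b_n^2$. The spectral measures and coefficients are given by \eqref{data} below.

In particular, the following processes have the law of such a series:
\begin{enumerate}
\item for a polynomial $f$ and any $b_n$, every subsequential limit that is continuous in probability;
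\item for $f$ of even Hermite rank and $b_n^2=V_n$, every subsequential limit.
\end{enumerate}
\end{theorem}

\begin{proof}
The convergence is proved in the Appendix. The last two claims follow from it and Lemma \ref{cond}.
\end{proof}

\subsection{Construction of the limit}\label{constr}

Write $U(\theta,L)=\{x\in\T:|x-\theta|\le L/n\}$, $[p]=\{1,\dots,p\}$ and $x_A=\sum_{l\in A}x_l$. Let $\Pi_p$ be the set of partitions of $[p]$. The next two lemmas are proved in the Appendix. The first selects the resonant frequencies.

\begin{lemma}\label{freq}
Consider countably many sequences $(\rho_n)$ of measures on $\T$, each of bounded mass. Along a subsequence, there exist a countable abelian group $\Lambda$, odd maps $\omega_n:\Lambda\to\T$ with $\omega_n(0)=0$, finite symmetric sets $\Lambda_K\uparrow\Lambda$ containing $0$, and integers $K_n\to\infty$, with the following properties. Put
\[
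E_n^K=\bigcup_{\lambda\in\Lambda_K}U(\omega_n(\lambda),K),\qquad E_n=E_n^{K_n}.
\]
Then, for each of the given sequences and each $L$:
\begin{itemize}
\item[(a)] $n|\omega_n(\lambda)+\omega_n(\lambda')-\omega_n(\lambda+\lambda')|\to0$ for all $\lambda,\lambda'$, and $n|\omega_n(\lambda)|\to\infty$ for $\lambda\ne0$;
\item[(b)] $\lim_K\limsup_n\rho_n(E_n\setminus E_n^K)=0$;
\item[(c)] $\sup_{\theta\notin E_n}\rho_n(U(\theta,L))\to0$.
\end{itemize}
\end{lemma}

Define the set of indecomposable blocks of size $s$ by
\[
P_s=\{y\in\T^s:\ y_A\notin E_n\text{ whenever }\emptyset\ne A\subsetneq[s]\}.
\]
For $j=(s,\lambda)$, let $\tau_j(y)=n(y_{[s]}-\omega_n(\lambda))\in(-n\pi,n\pi]$. Let $\sigma_{j,n}$ be the image under $\tau_j$ of the restriction of $\mu^{\otimes s}$ to $P_s$. Fix even continuous functions with $\mathbf 1_{[-K,K]}\le\chi_K\le\mathbf 1_{[-K-1,K+1]}$. For $x\in\T^p$, put
\begin{equation}\label{Psi}
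\Psi_n^K(x)=\sum_{\pi\in\Pi_p}\ \sum_{\substack{(\lambda_B)\in\Lambda_K^\pi\\ \sum_B\lambda_B=0}}\ \prod_{B\in\pi}
\mathbf 1_{P_{|B|}}(x|_B)\,\chi_K\big(\tau_{(|B|,\lambda_B)}(x|_B)\big).
\end{equation}
This function counts the decompositions of $x$ into blocks. By (a), for fixed $K$ and large $n$, each partition contributes at most one nonzero term, so $0\le\Psi_n^K\le|\Pi_p|$.

\begin{lemma}\label{part}
Let $p\ge1$ and $\beta_n>0$ satisfy
\begin{equation}\label{mass}
\mu_p(U(0,L))=O(\beta_n)\quad\text{for every }L.
\end{equation}
Put $\Omega_L=\{x\in\T^p:x_{[p]}\in U(0,L)\}$. Assume that the family used in Lemma \ref{freq} contains
\[
\rho_n^{p,s,L}=\beta_n^{-1}\mu^{\otimes p}\{x\in\Omega_L:\ x_{[s]}\in\cdot\,\},\qquad 1\le s<p,\quad L=1,2,\dots
\]
Then, for every $L$,
\[
\lim_K\limsup_n\ \beta_n^{-1}\mu^{\otimes p}\big(\Omega_L\cap\{\Psi_n^K\ne1\}\big)=0 .
\]
\end{lemma}

Now assume (C) and take $\beta_n=b_n^2/n^2$. We have
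\[
\frac1k\sum_{l=1}^k|D_l(x)|^2\ge c\min(k^2,|x|^{-2}).
\]
Indeed, $|D_l(x)|\ge2l/\pi$ if $|x|\le\pi/k$, and otherwise the average of $\sin^2(lx/2)$ is at least $1/4$. Integrate against $\mu_q$, $q\in\Q$. The choice $k=n$ gives \eqref{mass} for $p=q$, and $k=\lceil n/L\rceil$ gives
\begin{equation}\label{tail}
\lim_L\limsup_n\ b_n^{-2}\int_{|x|>L/n}|x|^{-2}\mu_q(dx)=0 .
\end{equation}
We apply Lemma \ref{freq} to any countable family containing all $\rho_n^{q,s,L}$ with $q\in\Q$.

Call $\bj=((s_l,\lambda_l))_{l\le m}$ \emph{admissible} if $\sum\lambda_l=0$ and $q=\sum s_l\in\Q$. For such $\bj$ and large $n$,
\begin{equation}\label{prod}
\beta_n^{-1}\prod_l\sigma_{j_l,n}[-K,K]\le\beta_n^{-1}\mu_q(U(0,qK+1))=O(1).
\end{equation}
Pass to a subsequence along which the left side converges for all admissible $\bj$ and all integers $K$. Call $\bj$ \emph{active} if the limit is positive for some $K$. Let $J$ be the set of entries of active tuples. It is stable under $j\mapsto\bar j$, since $\mu$ and $E_n$ are symmetric.

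For $j\in J$, choose an active tuple containing $j$ and a corresponding value $K_j$, with $K_{\bar j}=K_j$. Put $w_n(j)=\sigma_{j,n}[-K_j,K_j]$. Comparing \eqref{prod} at $K$ and at $K_j$ gives $\sigma_{j,n}[-K,K]=O(w_n(j))$ for every $K$. After a further extraction we can therefore define, for $j\in J$ and admissible $\bj\in J^m$,
\begin{equation}\label{data}
\nu_j=\lim_n\frac{\sigma_{j,n}}{w_n(j)}\quad\text{(vaguely)},\qquad
a_\bj=\frac{q!}{m!}\lim_n\Big(\frac1{\beta_n}\prod_l\frac{w_n(j_l)}{s_l!}\Big)^{1/2}.
\end{equation}
Each $\nu_j$ is nonzero, and $a_\bj>0$ exactly when $\bj$ is active.

\subsection{Computing the limit from the covariance}

Put
\[
R_s(n)=\frac1{n^2}\sum_{k,l=0}^{n-1}|r(k-l)|^s,\qquad \eta_s(n)=\sup_\theta\mu_s(U(\theta,1)).
\]
Integrating $|D_n(x-\theta)|^2$ against $\mu_s$, and then using H\"older's inequality, gives
\begin{equation}\label{eta}
\mu_s(U(\theta,L))\le C_L\eta_s(n),\qquad \eta_s(n)\le CR_s(n)\le CR_q(n)^{\min(s,q)/q}.
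\end{equation}

\begin{theorem}\label{bell}
Let $f=H_q$, and let $d_n>0$ satisfy $R_q(n)=O(d_n^q)$. Assume that:
\begin{itemize}
\item for $s\le q$, the measures $d_n^{-s}\mu_s(\cdot/n)$ converge vaguely on $\R$ to a measure $M_s$;
\item for $s<q$, $d_n^{-s}\mu_s(U(\theta_n,1))\to0$ whenever $n|\theta_n|\to\infty$.
\end{itemize}
Then the recursion
\begin{equation}\label{cum}
M_s=\sum_{\pi\in\Pi_s}\ \mathop{\ast}_{B\in\pi}\nu_{|B|},\qquad s=1,\dots,q,
\end{equation}
defines nonnegative Radon measures $\nu_s$. With independent real noises $\xi_s$ having these spectral measures,
\begin{equation}\label{belllim}
\frac{S_{[nt]}}{n\,d_n^{q/2}}\ \Rightarrow\ \sum_{\pi\in\Pi_q}\int_0^t\wick{\prod_{B\in\pi}\sqrt{|B|!}\;\xi_{|B|}}du .
\end{equation}
\end{theorem}

\begin{proof}
Condition (C) holds because $v_q(k)\le knR_q(n)$ for $k\le n$. By \eqref{eta}, every $p\le q$ satisfies \eqref{mass} with $\beta_n=d_n^p$. We include all the corresponding measures when applying Lemma \ref{freq}.

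The measures $d_n^{-s}\sigma_{(s,\lambda),n}$ are locally bounded, and tend to $0$ if $\lambda\ne0$ and $s<q$. Along a subsequence, let $\nu_s$ be their limit for $\lambda=0$. For $0\le\phi\in C_c(\R)$, Lemma \ref{part} gives
\[
\int\phi\,dM_p=\lim_K\lim_nd_n^{-p}\int\phi(nx_{[p]})\Psi_n^K\,d\mu^{\otimes p}
=\lim_K\sum_{\pi\in\Pi_p}\int\phi\Big(\sum_Bu_B\Big)\prod_B\chi_K(u_B)\,\nu_{|B|}(du_B).
\]
Monotone convergence yields \eqref{cum}. Hence the $\nu_s$ do not depend on the subsequence.

An admissible tuple is active exactly when all $\lambda_l=0$ and all $\nu_{s_l}\ne0$. For its entries, $w_n(j)\asymp d_n^s$. Replacing $w_n(j)$ by $d_n^s$ in \eqref{data} does not change the terms of \eqref{limit}, and gives $a_\bj=q!/(m!\prod_l\sqrt{s_l!})$. There are $q!/\prod_ls_l!$ ordered partitions with block sizes $s_1,\dots,s_m$, so \eqref{limit} becomes \eqref{belllim}.
\end{proof}

\begin{corollary}\label{power}
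Let $0<\alpha<1/q$ and $\sum_{k=1}^n|r(k)|^q=O(n^{1-q\alpha})$. Assume that there are numbers $g_1,\dots,g_q$ with
\begin{equation}\label{unif}
\sup_\theta\Big|\sum_{k=1}^n\big(r(k)^s-g_sk^{-s\alpha}\big)e^{ik\theta}\Big|=o(n^{1-s\alpha}),\qquad s\le q .
\end{equation}
Define the cumulants $\kappa_s$ by $g_s=\sum_{\pi\in\Pi_s}\prod_{B\in\pi}\kappa_{|B|}$. Then $\kappa_s\ge0$, and \eqref{belllim} holds for $f=H_q$ with $d_n=n^{-\alpha}$ and $\nu_s=\kappa_s\gamma_{s\alpha}$.
\end{corollary}

\begin{proof}
Let $\psi(x)=\int\check\psi(u)e^{iux}du$ be smooth with compact support. Poisson summation, followed by summation by parts and \eqref{unif}, gives
\[
n^{s\alpha}\int\psi(n(x-\theta_n))\,\mu_s(dx)
=\frac{g_s}n\sum_{k\ne0}\check\psi(k/n)\,|k/n|^{-s\alpha}e^{-ik\theta_n}+o(1).
\]
For $\theta_n=0$, the limit is $g_s\int\psi\,d\gamma_{s\alpha}$. If $n|\theta_n|\to\infty$, the limit is $0$: the terms $|k|\le\eps n$ contribute $O(\eps^{1-s\alpha})$, and the others are handled by summation by parts. So Theorem \ref{bell} applies with $M_s=g_s\gamma_{s\alpha}$. Finally, $\gamma_D*\gamma_{D'}=\gamma_{D+D'}$ when $D+D'<1$.
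\end{proof}

The Dobrushin--Major--Taqqu case $r(k)\sim ck^{-\alpha}$ has $g_s=c^s$, so only $\xi_1$ is present. The Breuer--Major case corresponds to $d_n=n^{-1/q}$ in Theorem \ref{bell}: only $\xi_q$ is present, and it is a white noise.

\section{The case of even Hermite rank}\label{even}

Let $f$ have even rank $q$, and put $F_n=S_n/\sqrt{V_n}$ and $d_n=R_q(n)^{1/q}$. Then $\beta_n=V_n/n^2\asymp d_n^q$. By \eqref{eta}, the ratios
\[
\Delta_1(n)=\frac{\eta_1(n)}{d_n},\qquad \Delta_2(n)=\frac{R_2(n)}{d_n^2}
\]
are bounded, and $\Delta_1(n)^2\le C\Delta_2(n)$. Recall that $X$ is ergodic if and only if $\mu$ has no atoms. By Wiener's lemma, this is equivalent to $d_n\to0$.

\begin{theorem}\label{three}
Let $X$ be ergodic and let $f$ have even Hermite rank $q$. Suppose that, along a subsequence, $F_n\to Y$ in law, $\Delta_1(n)\to\Delta_1$ and $\Delta_2(n)\to\Delta_2$.
\begin{enumerate}
\item If $\Delta_1>0$, then $Y$ has degree $q$.
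\item If $\Delta_1=0<\Delta_2$, then $Y$ has degree $q/2$.
\item If $\Delta_2=0$, then $Y$ is standard normal.
\end{enumerate}
In particular, every limit law of $F_n$ has degree $1$, $q/2$ or $q$.
\end{theorem}

\begin{proof}
By Theorem \ref{main}, we may take $Y=Y_1$ in \eqref{limit}.

\emph{Upper bounds.} By \eqref{eta}, an active tuple satisfies
\[
c\,d_n^q\le\prod_l\eta_{s_l}(n)\le C\,d_n^{\sum_l\min(s_l,q)} .
\]
Since $d_n\to0$, either $m=1$, or $\sum s_l=q$ and $\eta_{s_l}(n)\asymp d_n^{s_l}$ for every $l$. So $m\le q$. If $\Delta_1=0$, no $s_l$ equals $1$, and $m\le q/2$. If $\Delta_2=0$, H\"older's inequality gives $R_s(n)=o(d_n^s)$ for all $s<q$, and $m=1$. This proves (3).

By \eqref{iso}, it remains to find, in cases (1) and (2), an active tuple of the stated length such that $\nu_{j_1}*\dots*\nu_{j_m}$ charges $[-1,1]$.

\emph{Case (1).} Choose $\theta_n$ with $\mu(U(\theta_n,1))\ge cd_n$. Placing half of the coordinates near $\theta_n$ and half near $-\theta_n$ gives $\rho_n^{q,1,q}(U(\theta_n,1))\ge c'$. By Lemma \ref{freq}(c), this arc lies in $E_n$ for large $n$. By (b), it meets $E_n^K$ for some fixed $K$. So along a further subsequence, $\theta_n=\omega_n(\lambda)+O(1/n)$ for some $\lambda$. Since $P_1=\T$, the tuple formed by $q/2$ copies of $j=(1,\lambda)$ and $q/2$ copies of $\bar j$ is active. The measure $\nu_j*\nu_{\bar j}$ charges every neighborhood of $0$.

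\emph{Case (2).} Fix $\eps\in(0,1]$ and cut $\T$ into equal arcs $I$ of length between $\eps/2n$ and $\eps/n$. The bound $|D_n(x)|\le\min(n,\pi/|x|)$, the Cauchy--Schwarz inequality and the symmetry of $\mu$ give
\[
c\,d_n^2\le R_2(n)\le C\eta_2(n)\le C_\eps\sum_I\mu(I)^2\le C_\eps\,\mu_2(U(0,\eps)).
\]
Next, $\rho_n^{q,1,q}(E_n^K)\le C_K\eta_1(n)\eta_{q-1}(n)/d_n^q\to0$. By (b), $\rho_n^{q,1,q}(E_n)\to0$. Therefore
\[
\mu^{\otimes2}\{x_1\in E_n,\ x_1+x_2\in U(0,1)\}\cdot\mu_2(U(0,1))^{q/2-1}\le\beta_n\rho_n^{q,1,q}(E_n)=o(d_n^q).
\]
Thus the pairs outside $P_2$ contribute $o(d_n^2)$ to $\mu_2(U(0,\eps))$. For $j=(2,0)$ we obtain $\sigma_{j,n}[-\eps,\eps]\ge c_\eps d_n^2$ for large $n$, so the tuple of $q/2$ copies of $j$ is active. Since $w_n(j)=O(d_n^2)$, the measure $\nu_j$ charges every neighborhood of $0$.
\end{proof}

\section{Converse results}\label{converse}

For $T\subset[0,1]$ and processes $Y,Y'$ indexed by $T$, put
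\[
d_T(Y,Y')=\sum_{k\ge1}2^{-k}\sup_{t\in T^k}d_P\big((Y_{t_l})_{l\le k},(Y'_{t_l})_{l\le k}\big),
\]
where $d_P$ is the Prokhorov distance between laws. Fix $q$. Call $Y$ \emph{elementary} if there exist $C>0$ and unit-variance stationary Gaussian sequences $X^{(n)}$ such that $Cn^{-1}\sum_{k<[nt]}H_q(X_k^{(n)})$ converges to $Y_t$ for $d_T$.

The next lemma passes from arrays to a single sequence. Its proof, in the Appendix, uses the lacunary superposition familiar from domains of partial attraction \cite[Section XVII.9]{Fe}.

\begin{lemma}\label{transfer}
Let $Y$ be a $d_T$-limit of elementary processes, and let $f=H_q$. There exist a stationary Gaussian sequence with a spectral density bounded away from $0$, and numbers $b_n$, such that $S_{[nt]}/b_n\Rightarrow Y_t$, $t\in T$, along a subsequence.
\end{lemma}

\subsection{Odd Hermite variations}

\begin{theorem}\label{odd}
Let $q$ be odd and $1\le m\le q$. Let $\xi_1,\dots,\xi_m$ be independent, circularly symmetric, complex stationary Gaussian processes of unit variance, continuous in $L^2$. There exist an ergodic stationary Gaussian sequence and numbers $b_n$ such that, for $f=H_q$ and along a subsequence,
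\[
\frac{S_{[nt]}}{b_n}\ \Rightarrow\ \operatorname{Re}\int_0^t\xi_1(u)\cdots\xi_m(u)\,du .
\]
In particular, every degree from $1$ to $q$ occurs.
\end{theorem}

\begin{proof}
Fix positive integers with $s_1+\dots+s_m=q$, and an integer $M$. We use indices $e=(b,h,l)$ with $b\le m$, $h\le M$ and $l\le s_b$. Let $\mathcal V$ be the space of real arrays $(\theta_e)$ such that $\lambda_b=\sum_l\theta_{b,h,l}$ does not depend on $h$, and $\sum_b\lambda_b=0$. For almost every $\theta\in\mathcal V$, an integer array $N$ satisfies $N\cdot\theta\in2\pi\mathbb Z$ only if $N\perp\mathcal V$. Fix such a $\theta$. The relation $N\perp\mathcal V$ means that $N_{b,h,l}=N_{b,h}$ does not depend on $l$, and that $N_*=\sum_hN_{b,h}$ does not depend on $b$.

Choose real numbers $x_e$, equal to $0$ for $l>1$, so that the empirical law of $(x_{b,h,1})_{h\le M}$ converges, as $M\to\infty$, to the spectral measure of $\xi_b$. With independent standard complex Gaussian variables $\zeta_e$, let $X^{(n)}_k$ be the unit-variance multiple of $\operatorname{Re}\sum_e\zeta_e\exp(ik(\theta_e+x_e/n))$.

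Expand $H_q(X_k^{(n)})$ into Wick products of $q$ factors $\zeta_e$ or $\bar\zeta_e$, and let $N$ count these factors with signs. After averaging over $k$, only the terms with $N\perp\mathcal V$ survive as $n\to\infty$. For them, $qN_*=\sum_eN_e$ is odd and at most $q$ in absolute value. Hence $N_*=\pm1$, all factors have the same sign, and exactly one $h$ is used for each $b$. So the following process is elementary, the convergence holding in $L^2$ uniformly in $t\in[0,1]$:
\[
\operatorname{Re}\int_0^t\prod_b\xi_b^M(u)\,du,\qquad
\xi_b^M(u)=\frac1{\sqrt M}\sum_{h\le M}e^{iux_{b,h,1}}\prod_{l\le s_b}\zeta_{b,h,l}.
\]
By Lyapunov's theorem, $(\xi_b^M)_b\Rightarrow(\xi_b)_b$. These processes have uniformly bounded moments and are equicontinuous in $L^2$. The integrals are therefore approximated in $L^1$ by Riemann sums, uniformly in $M$ and $t$, and they converge for $d_{[0,1]}$. Apply Lemma \ref{transfer}. For the last claim, take each $\xi_b$ constant in time.
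\end{proof}

\subsection{Quadratic case}

Neufcourt and Viens \cite[Section 5]{NV} raise the possibility that a quadratic variation converges to the independent sum of a normal and a second-chaos variable. The exact answer is as follows.

\begin{theorem}\label{quad}
Let $f=H_2$. As $X$ ranges over ergodic stationary Gaussian sequences, the subsequential limits of $F_n$ are exactly the laws of
\[
z_0G_0+\sum_{k\ge1}z_k(G_k^2-1),\qquad z_k\ge0,\qquad z_0^2+2\sum_{k\ge1}z_k^2=1,
\]
where the $G_k$ are independent standard normal variables.
\end{theorem}

\begin{proof}
Necessity is classical: diagonalize the covariance matrix, order its eigenvalues, and extract a diagonal subsequence (compare \cite{NPo}).

Conversely, each of these laws is a limit of nonzero finite sums $\sum_{k=1}^Mz_k(G_k^2-1)$ with $z_k\ge0$. Landau \cite{La} proved that any $n$ real numbers are the eigenvalues of a real symmetric $n\times n$ Toeplitz matrix. For $n\ge M$, take the eigenvalues $nz_k/(z_1+\dots+z_M)$, completed by zeros. The matrix is nonnegative definite with unit diagonal, so it extends to a covariance function by the Carath\'eodory--Toeplitz theorem. Thus the finite sums are elementary for $T=\{1\}$. Apply Lemma \ref{transfer}; convergence of moments gives $V_n/b_n^2\to1$.
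\end{proof}

\section{Application to sums of Ornstein--Uhlenbeck processes}\label{appl}

Aggregation is a classical source of long memory \cite{Gr}. We aggregate damped cycles with different periods. Let $p_j$ be the $j$th prime, $\delta_j=e^{-\sqrt j}$ and $0<\alpha<1/2$. Let $Z_j$ be the stationary solutions of
\[
dZ_j=(-\delta_j+2\pi i/p_j)Z_j\,dt+\sqrt{2\delta_j}\,dB_j ,
\]
where the $B_j$ are independent complex Brownian motions with $E|B_j(1)|^2=1$. Put $u_j(k)=c\,j^{-1/4}\delta_j^\alpha e^{-\delta_j|k|}$, with $c$ chosen so that $\sum_ju_j(0)=1$. The sequence $X_k=\sum_j\sqrt{2u_j(0)}\operatorname{Re}Z_j(k)$ has covariance
\begin{equation}\label{cov}
r(k)=\sum_{j\ge1}u_j(k)\cos(2\pi k/p_j).
\end{equation}
It has a spectral density bounded away from $0$, and $r(k)\to0$.

\begin{theorem}\label{OU}
Let $r$ be given by \eqref{cov}, and let $f$ have Hermite rank $2m<1/\alpha$. Put $\kappa=c^22^{-2\alpha}\Gamma(2\alpha)$. Then, as $n\to\infty$,
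\[
\frac{S_{[nt]}}{n^{1-m\alpha}}\ \Rightarrow\ c_{2m}\,(2m-1)!!\,(2\kappa)^{m/2}\int_0^t\wick{\xi^m}du ,
\]
where $\xi$ is a real noise with spectral measure $\gamma_{2\alpha}$. The limit is a Hermite process of order $m$ and index $1-m\alpha$.
\end{theorem}

\begin{proof}
Let $g_s$ be the moments of $\mathcal N(0,\kappa)$. We check \eqref{unif} for $s\le2m$.

\emph{Step 1: independent phases.} Let $\Theta_k=\sum_ju_j(k)\cos\varphi_j$, with $\varphi_j$ independent and uniform on $\T$. With $G(y)=\exp(-\alpha y-e^{-y})$, we have
\[
k^\alpha u_j(k)=c\,j^{-1/4}G(\sqrt j-\log k).
\]
Hence $\max_jk^\alpha u_j(k)\to0$ as $k\to\infty$. By Riemann sums, $\frac12\sum_jk^{2\alpha}u_j(k)^2\to c^2\int G^2=\kappa$. Lindeberg's theorem and Hoeffding's inequality now give $k^{s\alpha}E\Theta_k^s\to g_s$.

\emph{Step 2: truncation.} Fix $s$. Let $\tilde r(k)$ and $\tilde\Theta_k$ be the sums restricted to $p_j>2s$ and $j\le(\log n)^3$. The omitted coefficients sum to $O(e^{-c'k}+1/n)$. So replacing $r(k)^s$ and $E\Theta_k^s$ by their truncated versions changes the sums over $k\le n$ by $O(1)$, uniformly in $\theta$. The largest remaining prime $P$ is at most a power of $\log n$.

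\emph{Step 3: equidistribution.} Expand
\[
\tilde r(k)^s=\sum_NA_N(k)\exp\Big(2\pi ik\sum_jN_j/p_j\Big),\qquad
A_N(k)=E\big[\tilde\Theta_k^s\,e^{-iN\cdot\varphi}\big],
\]
over integer vectors with $\sum_j|N_j|\le s$. Each $A_N(k)$ is nonnegative and nonincreasing in $k\ge0$, and $\sum_NA_N(0)\le1$. Since $p_j>2s$, the numbers $\sum_jN_j/p_j$ are distinct modulo $1$, and they are $P^{-2s}$-separated.

Fix $\theta$. By summation by parts, all $N\ne0$ but at most one contribute $O(P^{2s})$ in total to $\sum_{k=1}^n\tilde r(k)^se^{ik\theta}$. For the exceptional $N$, choose $j$ with $N_j\ne0$. Deleting the $j$th term from $\tilde\Theta_k$ makes the expectation defining $A_N(k)$ vanish. Therefore
\[
A_N(k)\le Ck^{-(s-1)\alpha}\max_ju_j(k)=o(k^{-s\alpha}),
\]
uniformly in $N$ and $n$. Finally $A_0(k)=E\tilde\Theta_k^s$. Together with Steps 1 and 2, this proves \eqref{unif}.

\emph{Step 4: conclusion.} The case $s=2m$, $\theta=0$ gives $\sum_{k=1}^nr(k)^{2m}\asymp n^{1-2m\alpha}$. Corollary \ref{power} applies, and the only nonzero cumulant is $\kappa_2=\kappa$. Only the $(2m-1)!!$ pairings remain in \eqref{belllim}. The higher chaoses of $f$ are negligible, because $r(k)\to0$ implies $R_{2m+1}(n)=o(R_{2m}(n))$.
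\end{proof}

\begin{remark}
For $\alpha<1/4$, the quadratic variation in this model is asymptotically normal, while the $H_4$-variation converges to a Rosenblatt process. The bound of \cite[Theorem 4]{EV} therefore cannot hold for all even polynomials whose $H_2$-coefficient vanishes. When that coefficient is nonzero, Theorem \ref{three} confirms its qualitative conclusion for ergodic sequences, since $\Delta_1(n)$ depends on $f$ only through its rank.
\end{remark}

\begin{corollary}\label{third}
Let $f=H_q$ with $q$ even. The implication ``$EF_n^3\to0$ implies that $F_n$ is asymptotically normal'' holds for all ergodic stationary Gaussian sequences if and only if $q=2$ or $4$ divides $q$.
\end{corollary}

\begin{proof}
The matrix $\Sigma=(r(k-l)^{q/2})_{k,l<n}$ is nonnegative definite, and $ES_n^3=(q!/(q/2)!)^3\operatorname{tr}\Sigma^3$. So $EF_n^3\to0$ implies $\|\Sigma\|=o(nd_n^{q/2})$.

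If $q=2$, testing $\Sigma$ on $(e^{ik\theta})_k$ gives $\|\Sigma\|\ge cn\eta_1(n)$, so $\Delta_1(n)\to0$. If $4$ divides $q$, testing on the constant vector gives $\|\Sigma\|\ge nR_{q/2}(n)\ge nR_2(n)^{q/4}$, so $\Delta_2(n)\to0$. In both cases, Theorem \ref{three} shows that every limit is normal.

If $q=2m$ with $m\ge3$ odd, take \eqref{cov} with $\alpha<1/q$. The limit lies in the $m$th chaos, so it is symmetric and not normal. By convergence of moments, $EF_n^3\to0$.
\end{proof}

\section{Appendix}\label{app}

We cut $\T$ into $n$ half-open arcs of length $2\pi/n$, called \emph{cells}.

\begin{proof}[Proof of Lemma \ref{wick}]
Splitting $h$ into $(h+h^*)/2$ and $(h-h^*)/2i$, we may assume that the integrals are real. If $h$ has order $s$ and $0<t<s$, then $\|h\otimes_th'\|\le[h]\,\|h'\|$. Hence all contractions between our kernels tend to $0$, except the scalar products of kernels of equal order. The fourth moment theorem gives the first claim.

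Expand $I(h_0)I(h_1\otimes\dots\otimes h_m)$ by the product formula. A term in which $t\ge1$ variables of $h_l$ are contracted with $h_0$ has a kernel of norm at most $\|h_0\otimes_th_l\|\prod_{l'\ne0,l}\|h_{l'}\|$. So, up to an error tending to $0$ in $L^2$,
\[
I(h_0\otimes\dots\otimes h_m)=I(h_0)I(h_1\otimes\dots\otimes h_m)-\sum_{l=1}^mE[I(h_0)I(h_l)]\,I\Big(\bigotimes_{l'\ne0,l}h_{l'}\Big).
\]
Wick products satisfy the same recursion, and the second claim follows by induction.
\end{proof}

\begin{proof}[Proof of Lemma \ref{freq}]
For each sequence $(\rho_n)$ and each $k$, consider the sequence of centers of the $k$th heaviest cell, defined arbitrarily when $n<k$. These sequences generate a countable subgroup $\Gamma$ of $\T^{\mathbb N}$. By diagonal extraction, each $\gamma\in\Gamma$ satisfies either $n|\gamma_n|\to\infty$ or $n\gamma_n\to\ell(\gamma)\in\R$. The elements of the second kind form a subgroup $\Gamma_0$, on which $\ell$ is additive. Since $\R$ is divisible, $\ell$ extends to a homomorphism on $\Gamma$.

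Put $\Lambda=\Gamma/\Gamma_0$. Choose a representative $\gamma$ of each class $\lambda$, with $0$ representing $0$, and set $\omega_n(\lambda)=\gamma_n-\ell(\gamma)/n$. Then (a) holds. Changes of order $o(1/n)$ make $\omega_n$ odd; when $2\lambda=0$, move $\omega_n(\lambda)$ to the nearer of $0$ and $\pi$.

Fix the sets $\Lambda_K$. Extract again so that $\rho_n(E_n^K)$ converges for every $K$ and every given sequence. Choose $K_n\to\infty$ so slowly that $\rho_n(E_n^{K_n})\to\lim_K\lim_n\rho_n(E_n^K)$ for each of the countably many sequences. This gives (b).

Fix $k$ and $L$. The center of each of the $k$ heaviest cells stays within $O(1/n)$ of some $\omega_n(\lambda)$. So for large $n$ and $\theta\notin E_n$, the arc $U(\theta,L)$ misses these cells. It meets at most $L+2$ other cells, each of mass at most $C/k$. This gives (c).
\end{proof}

\begin{proof}[Proof of Lemma \ref{part}]
All masses are taken with respect to $\beta_n^{-1}\mu^{\otimes p}$. Let $K\ge L$ and let $n$ be large.

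\emph{Step 1.} Discard the points $x\in\Omega_L$ for which some $x_A$ lies in $E_n\setminus E_n^K$. By Lemma \ref{freq}(b) and exchangeability, their mass tends to $0$ as $n\to\infty$ and then $K\to\infty$. For the remaining points, put
\[
\mathcal A(x)=\{A\subset[p]:x_A\in E_n^K\}=\{A\subset[p]:x_A\in E_n\}.
\]
This family contains $\emptyset$. It is stable under complements, because $x_A\in E_n^K$ implies $x_{A^c}\in E_n^{2K}\subset E_n$.

\emph{Step 2.} We show that, for fixed $K$, the family is stable under intersections outside a set of mass $o(1)$. If it is not stable, there are $A,B\subset[p]$ and $\alpha,\alpha'\in\omega_n(\Lambda_K)$ with
\begin{equation}\label{cross}
x_A\in U(\alpha,K),\qquad x_B\in U(\alpha',K),\qquad x_{A\cap B}\notin E_n .
\end{equation}
The number of choices is bounded, so fix one. For a cell $I$ with center $\theta_I$, let $\pi_I$ be the mass of the points of $\Omega_L$ that satisfy \eqref{cross} and $x_{A\cap B}\in I$. By Lemma \ref{freq}(c), $\max_I\pi_I\to0$.

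Such points belong to both of the events
\[
\{x_A\in U(\alpha,K),\ x_{A\cap B}\in I\},\qquad
\{x_{A^c}\in U(-\alpha,2K),\ x_{B\setminus A}\in U(\alpha'-\theta_I,K+\pi)\}.
\]
The first depends on $x|_A$ and the second on $x|_{A^c}$. If $y_I$ and $z_I$ are their $\mu^{\otimes p}$-probabilities, then $\pi_I\le y_Iz_I/\beta_n$. As $I$ varies, the first events are disjoint and the second have overlap at most $C_K$. By the Cauchy--Schwarz inequality and \eqref{mass},
\[
\Big(\sum_I\sqrt{\pi_I}\Big)^2\le\frac{C_K}{\beta_n}\,\mu_{|A|}(U(\alpha,K))\,\mu_{p-|A|}(U(-\alpha,2K))
\le\frac{C_K}{\beta_n}\,\mu_p(U(0,3K))=O(1).
\]
Hence $\sum_I\pi_I\le\max_I\sqrt{\pi_I}\cdot\sum_I\sqrt{\pi_I}\to0$.

\emph{Step 3.} For the points that remain, $\mathcal A(x)$ is an algebra. Each atom $B$ satisfies $x|_B\in P_{|B|}$ and $x_B\in U(\omega_n(\lambda_B),K)$ for some $\lambda_B\in\Lambda_K$. Since $x\in\Omega_L$, Lemma \ref{freq}(a) forces $\sum_B\lambda_B=0$. So the partition into atoms contributes $1$ to \eqref{Psi}. Conversely, the blocks of any contributing partition are minimal nonempty members of $\mathcal A(x)$, hence atoms. Thus $\Psi_n^K(x)=1$.
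\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We work along the subsequence of Section \ref{constr}.

\emph{Step 1: blocks produce Gaussian noises.} For $j=(s,\lambda)\in J$ and $\phi\in C_c(\R)$, define the symmetric kernel
\[
h_{j,n}^\phi=(s!\,w_n(j))^{-1/2}\,\mathbf 1_{P_s}\cdot\phi\circ\tau_j .
\]
For large $n$, $(h_{j,n}^\phi)^*=h_{\bar j,n}^{\phi^*}$, and kernels with the same $s$ and different $\lambda$ have disjoint supports. By \eqref{data}, the covariances of the integrals $I_s(h_{j,n}^\phi)$ converge to those in \eqref{W}.

We claim that $[h_{j,n}^\phi]\to0$. Fix $0<t<s$. In each cell $I\not\subset E_n$ choose $\theta_I\in I\setminus E_n$, and put $I'=U(\omega_n(\lambda)-\theta_I,K')$. For $K'$ large enough, depending only on $\phi$,
\[
|h_{j,n}^\phi(y,z)|\le Cw_n(j)^{-1/2}\sum_{I\not\subset E_n}\mathbf 1_I(y_{[t]})\,\mathbf 1_{I'}(z_{[s-t]}),\qquad y\in\T^t,\ z\in\T^{s-t}.
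\]
The cells are disjoint and the arcs $I'$ have bounded overlap. So the squared operator norm is at most
\[
C\max_{I\not\subset E_n}\frac{\mu_t(I)\,\mu_{s-t}(I')}{w_n(j)} .
\]
Take an active tuple with $j_1=j$ and $\sum s_l=q$, and multiply numerator and denominator by $\prod_{l\ge2}w_n(j_l)$. The denominator becomes at least $c\beta_n$. The numerator becomes at most $\beta_n\rho_n^{q,t,L}(U(\theta_I,2\pi))$ for some fixed $L$. Lemma \ref{freq}(c) proves the claim. Thus Lemma \ref{wick} applies to these kernels, with limits $W_j(\phi)$.

\emph{Step 2: convergence of the truncated sums.} Put
\[
Y_{n,t}^K=b_n^{-1}\sum_{q\in\Q,\ q\le K}c_q\,I_q\big(D_{[nt]}(x_{[q]})\,\Psi_n^K(x)\big).
\]
For fixed $K$, the expansion \eqref{Psi} has finitely many terms. Since $|D_{[nt]}|/b_n\le\beta_n^{-1/2}$, those attached to inactive tuples tend to $0$ in $L^2$.

On the support of a term attached to an active tuple $\bj$, Lemma \ref{freq}(a) gives $n^{-1}D_{[nt]}(x_{[q]})=\Phi_t(\sum_l\tau_{j_l})+o(1)$ uniformly. With $\phi_u(x)=e^{iux}\chi_K(x)$, its kernel is therefore
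\[
\Big(\frac1{\beta_n}\prod_ls_l!\,w_n(j_l)\Big)^{1/2}\int_0^t\bigotimes_lh_{j_l,n}^{\phi_u}\,du ,
\]
up to a permutation of the variables and an error tending to $0$ in $L^2$. The integral is approximated in $L^2$ by Riemann sums, uniformly in $n$.

There are $q!/\prod_ls_l!$ ordered partitions with block sizes $s_1,\dots,s_m$, and each partition has $m!$ orderings. Step 1 and \eqref{data} therefore give $Y_{n,t}^K\Rightarrow Y_t^K$. Here $Y^K_t$ is the series \eqref{limit} restricted to $q\le K$ and $\lambda_l\in\Lambda_K$, with each kernel multiplied by $\prod_l\chi_K(x_l)$. Second moments converge too, by hypercontractivity.

\emph{Step 3: removal of the truncation.} For $q\in\Q$ and large $n$,
\[
b_n^{-2}\big\|D_{[nt]}(x_{[q]})(1-\Psi_n^K)\big\|^2
\le\frac{C_q}{\beta_n}\mu^{\otimes q}\big(\Omega_L\cap\{\Psi_n^K\ne1\}\big)+\frac{C_q}{b_n^2}\int_{|x|>L/n}\frac{\mu_q(dx)}{|x|^2}.
\]
Let $n$, $K$ and $L$ tend to infinity in this order, and use Lemma \ref{part} and \eqref{tail}. By (T), the chaoses of $S_{[nt]}/b_n$ above any order $Q$ have total variance at most $C\sum_{q>Q}q!c_q^2$. Write $Y^{K,Q}_{n,t}$ and $Y^{K,Q}_t$ for the sums of Step 2 restricted to $q\le Q$; that step applies to them as well. We have shown that
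\[
\lim_Q\limsup_K\limsup_n\big\|S_{[nt]}/b_n-Y_{n,t}^{K,Q}\big\|_2=0 .
\]
In particular, $\limsup_K\|Y_t^{K,Q}\|_2$ is bounded in $Q$. By the isometry underlying \eqref{iso} and monotone convergence, the right side of \eqref{iso} is finite for the series \eqref{limit}. Dominated convergence gives $Y_t^{K,Q}\to Y_t$ in $L^2$ as $K\to\infty$ and then $Q\to\infty$. The convergence of finite-dimensional distributions and of variances follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{transfer}]
Let $Y^l\to Y$ be elementary, with constants $C_l$ and arrays of covariances $r_{l,n}$. Let $X^0$ be standard white noise, $\eps_0=N_0=1$ and $\eps_1=1/2$. Given $\eps_l$ and $N_{l-1}$, we make three choices in turn, writing $B_l=\eps_l^{q/2}n_l/C_l$.
\begin{itemize}
\item Take $n_l\ge l$ so large that $n_lN_{l-1}\le B_l^2/l$ and the $n_l$th normalized sum of the array is within $1/l$ of $Y^l$.
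\item Take $N_l>N_{l-1}$ so large that replacing $r_{l,n_l}(k)$ by the covariance $r_l(k)=r_{l,n_l}(k)(1-|k|/N_l)_+$ moves this sum by at most $1/l$ for $d_T$.
\item Take $0<\eps_{l+1}\le\eps_l/2$ so small that $n_l^2\eps_{l+1}\le B_l^2/l$.
\end{itemize}
Let $X^l$, $l\ge0$, be independent, with covariance $r_l$ for $l\ge1$. Put $X=\sum_{l\ge0}\sqrt{\eps_l}\,X^l$, and let $r$ be its covariance. Then $X$ has a spectral density bounded away from $0$, and $|r|\le2$. Also $|r(k)-\eps_lr_l(k)|\le2\eps_{l+1}$ for $|k|\ge N_{l-1}$.

The conditional expectation of $\wick{X_k^q}$ given $X^l$ is $\eps_l^{q/2}H_q(X_k^l)$. Hence, for $n'\le n_l$,
\[
\Big\|\sum_{k<n'}\big(\wick{X_k^q}-\eps_l^{q/2}H_q(X_k^l)\big)\Big\|_2^2
=q!\sum_{k,k'<n'}\big(r^q-\eps_l^qr_l^q\big)(k-k')
\le C\big(n_lN_{l-1}+n_l^2\eps_{l+1}\big)\le\frac{2CB_l^2}l .
\]
So $B_l^{-1}\sum_{k<[n_lt]}\wick{X_k^q}$ converges to $Y_t$. Since $\wick{X_k^q}=r(0)^{q/2}H_q(X_k/\sqrt{r(0)})$, the sequence $X/\sqrt{r(0)}$ has the required property.
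\end{proof}

\end{document}
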